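# On Crossing Energy Barriers with Approximate Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact transport maps from a Gaussian to a multimodal distribution can be exponentially ill-conditioned. This is a common explanation for the failure of local samplers in the latent space of a normalizing flow. We show that Metropolis samplers escape this obstruction. For every target whose log-density ratio to the Gaussian is Lipschitz, we construct a flow with polynomial condition number under which four standard samplers, including random-walk Metropolis, recover their Gaussian spectral gaps up to a constant. The number, shapes and weights of the modes are arbitrary. For two modes at $\pm a$ in dimension $d$, the condition number required by the random walk is $a\sqrt d$ up to a logarithm, whereas the Langevin diffusion requires an exponential Lipschitz constant. Conversely, we prove that a nearly exact flow does not guarantee efficient sampling. With a uniform relative error $\varepsilon$ on the Jacobian, the worst-case cost of sampling is polynomial in $d$ exactly when $\varepsilon=O(\sqrt{\log d/d})$, and independent flow proposals attain this threshold.

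## 1. Introduction

A diffeomorphism that sends the standard Gaussian to a target $\pi$ reduces sampling to drawing Gaussian vectors. Learned maps are not exact, so their error is corrected with Markov chain Monte Carlo (MCMC). One can use the map to generate independent proposals (Albergo et al., 2019; Gabrié et al., 2022), or as a change of coordinates for a local sampler (Parno & Marzouk, 2018; Hoffman et al., 2019).

Grenioux et al. (2023) call these strategies *flow-MCMC* and *neutra-MCMC*. In their experiments, neutra-MCMC tolerates inaccurate maps on unimodal targets but mixes poorly between modes, increasingly so as the dimension grows. They trace this failure to energy barriers that survive in the latent space. They also prove that the exact monotone map for two unit Gaussians at $\pm a$ has bi-Lipschitz constant at least $e^{a^2/2}$.

That bound concerns exact maps, and it leaves two questions open. Can a well-conditioned map, necessarily far from exact, make neutra-MCMC mix between modes? And is a map that is close to exact always enough for efficient sampling? We answer both.

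- We construct polynomially conditioned flows that compress every barrier to less than the length of one step, uniformly over space (Section 3.1).
- Under these flows, independent Metropolis–Hastings, elliptical slice sampling, preconditioned Crank–Nicolson and random-walk Metropolis recover their Gaussian spectral gaps up to a constant. This covers every smooth target that is strongly log-concave outside a ball (Section 3.2).
- We prove lower bounds for all flows. They show that the random walk needs a condition number that grows with the dimension, and that continuous dynamics remain exponentially slow (Section 3.3).
- We show that a flow with Jacobian error $\varepsilon$ can leave every algorithm with a cost exponential in $\varepsilon^2d$, which is also the cost of flow-MCMC (Section 4).

Our flows are defined through optimal transport. We do not bound the size of a network representing them or the cost of training it.

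## 2. Background

### 2.1 Normalizing flows

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$ and let $\xi\sim\gamma$. A *flow* is a $C^1$-diffeomorphism $T$ of $\mathbb R^d$. Its *condition number* is $\mathrm{Lip}(T)\,\mathrm{Lip}(T^{-1})$. For a positive target density $\pi$, the latent target and the latent weight are

$$\pi_T(z)=\pi(T(z))\,|\det\nabla T(z)|,\qquad w_T=\pi_T/\gamma .$$

The flow is exact when $w_T=1$. We write $w=\pi/\gamma$. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

### 2.2 Sampling in the latent space

Each sampler below targets $\pi_T$, and its output is mapped through $T$.

**Flow-MCMC.** Independent Metropolis–Hastings proposes $z'=\xi$ and accepts with probability $\min\{1,w_T(z')/w_T(z)\}$.

**Neutra-MCMC.** We consider three gradient-free samplers.

- Random-walk Metropolis, RWM($h$), proposes $z'=z+\sqrt h\,\xi$ and accepts with probability $\min\{1,\pi_T(z')/\pi_T(z)\}$.
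- Preconditioned Crank–Nicolson, pCN($\rho$), proposes $z'=\rho z+\sqrt{1-\rho^2}\,\xi$ and accepts with probability $\min\{1,w_T(z')/w_T(z)\}$ (Cotter et al., 2013).
- Elliptical slice sampling, ESS, draws a uniform level in $(0,w_T(z))$ and a uniform angle $\theta$. It moves to $z\cos\theta+\xi\sin\theta$ if the weight there exceeds the level. Otherwise it retries on a shrinking arc (Murray et al., 2010).

The spectral gap of a $\pi_T$-reversible kernel $P$ is

$$\mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_{\pi_T}(f)},\qquad \mathcal E(f)=\frac12\iint (f(z)-f(z'))^2\,\pi_T(dz)P(z,dz').$$

It suffices to take the infimum over bounded $f$. For the Langevin diffusion, $\mathcal E(f)=\int|\nabla f|^2d\pi_T$. With an exact flow, flow-MCMC has gap $1$, pCN($\rho$) has gap $1-\rho$, and RWM($h$) has a gap of order $h$ for $h\le 1/d$.

## 3. Well-conditioned flows for multimodal targets

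### 3.1 A well-conditioned flow can make every barrier thin

We use a global version of the Lipschitz condition on log-weights considered by Grenioux et al., without their log-concavity assumption.

**Assumption 3.1.** The function $\log w$ is Lipschitz, and its gradient lies almost everywhere in a compact convex set $K\subset\{|v|\le L\}$.

Let $g_K=\mathbb E\max_{v\in K}\langle v,\xi\rangle$ be the Gaussian width of $K$. It is at most $L\sqrt d$. For a mixture of $k$ unit-covariance Gaussians, $K$ is the convex hull of the means, $g_K\le L\sqrt{2\log k}$, and $\log w$ is convex.

For $M\ge2$ and $\sigma>0$, set $s=1/(M-1)$ and

$$\eta(\sigma)=\frac{s\,g_K}{\sigma}+\frac{s^2L^2}{2\sigma^2}+sL^2+\frac{d\log(1+M)}{2M}.\tag{1}$$

When $\log w$ is convex, we omit the last term.

**Theorem 3.2 (Thin barriers).** *Under Assumption 3.1, for every $M\ge2$ there are a flow $T$ with symmetric Jacobian $M^{-1/2}I\preceq\nabla T\preceq MI$ and a number $W\le e^{sL^2}$ such that*

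$$w_T(z)\le W\qquad\text{and}\qquad \mathbb E\,w_T(z+\sigma\xi)\ge We^{-\eta(\sigma)}\tag{2}$$

*for every $z\in\mathbb R^d$ and every $\sigma>0$. If $\log w$ is convex, then also $\nabla T\succeq I$.*

The proof is in Appendix A. When $\log w$ is convex, the flow is

$$T^{-1}=\frac1M\,\mathrm{Id}+\Big(1-\frac1M\Big)Y^{-1},$$

where $Y$ is the Brenier map from $\gamma$ to the sharpened density proportional to $w^{M/(M-1)}\gamma$.

When $\eta(\sigma)$ is small, (2) says that the latent weight is near its global maximum on most of every Gaussian neighbourhood of width $\sigma$. The uniformity in $z$ is essential. Closeness in total variation or Kullback–Leibler divergence allows small regions that trap a chain, and so gives no spectral gap.

### 3.2 Neutra-MCMC can mix between modes

**Theorem 3.3 (Spectral gaps).** *For the flow of Theorem 3.2:*

1. *Flow-MCMC has $\mathrm{Gap}\ge e^{-sL^2}$.*
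2. *For every $\rho\in(0,1)$, pCN($\rho$) has $\mathrm{Gap}\ge(1-\rho)\,e^{-3\eta(\sqrt{1-\rho})}$.*
3. *ESS has $\mathrm{Gap}\ge\frac1{12}e^{-3\eta(1/\sqrt2)}$.*
4. *If $h\le1/d$ and $\eta(\sqrt h)\le1/512$, then RWM($h$) has $\mathrm{Gap}\ge ch$.*

For Gaussian mixtures, the first three bounds depend neither on the dimension nor on the smallest mixture weight. The theorem also extends to targets with non-Gaussian tails.

**Corollary 3.4.** *Let $\pi\propto e^{-V}$ with $V\in C^2$. Suppose that $\|\nabla^2V\|\le\beta$ everywhere and that $\nabla^2V\succeq\alpha I$ outside the ball $\{|x|\le r\}$, where $\alpha>0$. Put*

$$L=2\beta r/\sqrt\alpha,\qquad M=C\big(Ld+L^2+d\log(2d)\big).$$

*There is a flow with condition number at most $\sqrt{3\beta/\alpha}\,M^{3/2}$ under which flow-MCMC and ESS have gap at least $c$, and RWM($1/d$) has gap at least $c/d$.*

Both results are proved in Appendix B.

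### 3.3 Smaller steps require larger distortion

We now show what any flow must pay on the basic bimodal example.

**Theorem 3.5 (Lower bounds for all flows).** *Let $\pi=\frac12\mathcal N(-ae_1,I)+\frac12\mathcal N(ae_1,I)$ with $a\ge2$, and let $T$ be any $M$-Lipschitz flow.*

1. *The latent Langevin diffusion has $\mathrm{Gap}\le M^2e^{-a^2/8}$. Hamiltonian Monte Carlo with exact trajectories of duration $\tau$, when these are well defined, has $\mathrm{Gap}\le\tau^2M^2e^{-a^2/8}$.*
2. *For every $\tau>0$, pCN($e^{-\tau}$) has $\mathrm{Gap}\le4e^{-a^2/8}+8e^{-a^2/(4\tau M^2)}$.*
3. *If $T^{-1}$ is $\Lambda$-Lipschitz and $a\le\sqrt d$, then for every $h>0$, RWM($h$) has*
$$\mathrm{Gap}\le28e^{-a^2/8}+8\exp\Big(-\frac{a\sqrt d}{17M\Lambda}\Big).$$

The proof is in Appendix C. Part 2 shows that the second term of (1) cannot be improved by more than a constant factor.

For this target, $L=a$, $g_K\le a$ and $\log w$ is convex. By Theorem 3.3, a condition number $O(a^2)$ suffices for flow-MCMC and ESS in every dimension. For $a\le\sqrt d$, a condition number $O(a\sqrt d)$ gives RWM a gap of order $1/d$. If also $a^2/\log d\to\infty$, part 3 shows that any inverse-polynomial gap for RWM requires a condition number $\Omega(a\sqrt d/\log d)$.

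At fixed conditioning, increasing the dimension thus penalizes the random walk but not independent proposals. This is consistent with the trend reported by Grenioux et al.

## 4. New complexity bounds for nearly exact flows

The flows above are useful although they are far from exact. We now ask how useful a nearly exact flow must be.

**Definition 4.1.** A flow $T$ is *$\varepsilon$-accurate* for $\pi$ if there is a flow $R$ such that $T\circ R$ is exact, $|R(0)|\le\varepsilon\sqrt d$, and $\|\nabla R-I\|\le\varepsilon$ everywhere in operator norm.

The latent target is then a $(1+\varepsilon)$-Lipschitz image of $\gamma$, so the latent Langevin diffusion has gap at least $(1+\varepsilon)^{-2}$.

We consider adaptive randomized algorithms that know $T$. A query at $x$ returns $\log\pi(x)$ and its derivatives of all orders.

**Theorem 4.2 (The cost of correcting an accurate flow).** *Let $d\ge2$ and $0<\varepsilon\le1/2$.*

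1. *If $T$ is $\varepsilon$-accurate, flow-MCMC started from a draw of the flow is within total variation $1/4$ of $\pi$ after $Ce^{C\varepsilon^2d}$ iterations.*
2. *For every $\kappa\ge1$, there are a diagonal linear flow $I\preceq T\preceq\sqrt\kappa\,I$ and a family of $C^\infty$ targets with the following properties. Each target satisfies $\|\nabla^2\log\pi\|\le2$, and $T$ is $\varepsilon$-accurate for it. Any algorithm that samples every member within total variation $1/4$ using at most $Q$ queries satisfies*
$$Q+1\ge c\sqrt\varepsilon\,\exp\big(c\min\{\varepsilon^2d,\ \varepsilon\log\kappa\}\big).$$

The proof is in Appendix D. When $\kappa$ is unrestricted, polynomially many queries suffice exactly when $\varepsilon=O(\sqrt{\log d/d})$. No algorithm improves on flow-MCMC in this respect.

For fixed $\varepsilon$, the cost is at least a power of $\min\{\kappa,e^d\}$. Targets with the properties in part 2 have log-Sobolev constant $O(\kappa)$, so the Langevin algorithm samples them in $\mathrm{poly}(d,\kappa)$ queries without the flow (Vempala & Wibisono, 2019). Up to a polynomial, the best worst-case strategy is therefore either to run flow-MCMC or to ignore the flow. The robustness of neutra-MCMC seen in experiments must rely on more than the accuracy of the map and its Jacobian.

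## 5. Related Works

**Conditioning of exact maps.** Obstructions for multimodal targets appear in Cornish et al. (2020), Salmona et al. (2022) and Grenioux et al. (2023). Under Assumption 3.1, Brigati & Pedrotti (2024) construct an exact map with Lipschitz constant $e^{L^2/2+2L}$, and the leading exponent is sharp. Gwóźdź (2026) obtains dimension-free Hessian bounds and pointwise displacement bounds for Brenier maps under Lipschitz perturbations. Lemma A.1 is a displacement bound of this kind. We prove it for completeness and do not claim it as new.

**Approximate maps.** Verine et al. (2021) and Salmona et al. bound the approximation error of Lipschitz flows from below. Lee et al. (2021) approximate well-conditioned log-concave targets by well-conditioned coupling flows in Wasserstein distance. Iske & Schönlieb (2026) prove $L^1$ approximation by bi-Lipschitz flows. These metrics do not control spectral gaps. Hu (2026) bounds the gap of flow-MCMC through the oscillation of the log-weight. In the setting of Theorem 3.5, a bounded oscillation would give the latent diffusion a constant gap, so it requires an exponential Lipschitz constant. To our knowledge, Theorem 3.3 is the first general guarantee of rapid mixing for local samplers on multimodal targets with polynomially conditioned flows.

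**Query lower bounds.** Ge et al. (2018) hide a mixture component behind an energy barrier. Zhou & Suzuki (2026) prove a bound linear in the condition number under a log-Sobolev inequality. Theorem 4.2 holds under the stronger promise that a known linear map makes the target a nearly isometric image of the Gaussian.

**Techniques.** Our flow uses the displacement interpolation of McCann (1997). The first inequality in (2) is the pointwise step in the transport proof of the Prékopa–Leindler inequality (see Barthe, 1998). Lemma A.1 follows the entropic method of Fathi et al. (2020). The pCN proof conditions on a Gaussian observation, as in the analysis of the proximal sampler (Chen et al., 2022). The RWM proof uses the close-coupling argument of Andrieu et al. (2024). Appendix D uses classical Riesz products and the monotone coupling of independence samplers (Corcoran & Tweedie, 2002).

## 6. Conclusion

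Closeness to an exact transport in the bi-Lipschitz sense is neither necessary nor sufficient for efficient sampling. A Metropolis sampler only needs barriers that are thinner than its steps, and polynomial conditioning achieves this. The table summarizes the requirements for an inverse-polynomial gap on two modes at $\pm a$, when $\log d\ll a^2\le d$.

| Sampler | Requirement on the flow |
|---|---|
| Flow-MCMC, ESS | Condition number $O(a^2)$ suffices |
| RWM | Condition number $a\sqrt d$, up to a factor $\log d$ |
| Langevin diffusion | Lipschitz constant $e^{\Theta(a^2)}$ |

Three questions remain. Our gap bounds do not cover the Metropolis-adjusted Langevin algorithm or leapfrog Hamiltonian Monte Carlo, which jump but also use the latent gradient. We do not know whether common training objectives produce flows satisfying (2). Finally, the optimal power of $\kappa$ in Theorem 4.2 is open.

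## References

- Albergo, Kanwar, Shanahan (2019). Flow-based generative models for Markov chain Monte Carlo in lattice field theory. *Phys. Rev. D*.
- Andrieu, Lee, Power, Wang (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.*
- Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
- Brenier (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*
- Brigati, Pedrotti (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chen, Chewi, Salim, Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.
- Corcoran, Tweedie (2002). Perfect sampling from independent Metropolis–Hastings chains. *J. Statist. Plann. Inference*.
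- Cordero-Erausquin, Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
- Cornish, Caterini, Deligiannidis, Doucet (2020). Relaxing bijectivity constraints with continuously indexed normalising flows. *ICML*.
- Cotter, Roberts, Stuart, White (2013). MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.*
- Cousins, Vempala (2014). A cubic algorithm for computing Gaussian volume. *SODA*.
- Davies (1992). Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.*
- Fathi, Gozlan, Prod'homme (2020). A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*.
- Gabrié, Rotskoff, Vanden-Eijnden (2022). Adaptive Monte Carlo augmented with normalizing flows. *PNAS*.
- Ge, Lee, Risteski (2018). Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*.
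- Grenioux, Oliviero Durmus, Moulines, Gabrié (2023). On sampling with approximate transport maps. *ICML*.
- Gwóźdź (2026). Caffarelli estimates under Lipschitz perturbations. arXiv:2609.04052.
- Hoffman, Sountsov, Dillon, Langmore, Tran, Vasudevan (2019). NeuTra-lizing bad geometry in Hamiltonian Monte Carlo using neural transport. arXiv:1903.03704.
- Hu (2026). Non-vacuous certification of transport MCMC via oscillation-controlled normalizing flows. arXiv:2606.01078.
- Iske, Schönlieb (2026). Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.
- Lawler, Sokal (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. AMS*.
- Lee, Pabbaraju, Sevekari, Risteski (2021). Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.*
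- Murray, Adams, MacKay (2010). Elliptical slice sampling. *AISTATS*.
- Parno, Marzouk (2018). Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.*
- Salmona, De Bortoli, Delon, Desolneux (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.
- Vempala, Wibisono (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Verine, Negrevergne, Rossi, Chevaleyre (2021). On the expressivity of bi-Lipschitz normalizing flows. arXiv:2107.07232.
- Zhou, Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.

## Appendix A. A flow with thin barriers

Let $\nu=e^{-U}$ be a probability density on $\mathbb R^d$ with finite second moment and $U$ locally Lipschitz. We use two known facts.

- **Existence and regularity.** There is a unique gradient of a convex function, the Brenier map $Y$, that pushes $\gamma$ to $\nu$. It is a $C^1$-diffeomorphism and satisfies $\nu(Y)\det\nabla Y=\gamma$ (Brenier, 1991; Cordero-Erausquin & Figalli, 2019).
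- **Contraction.** If $U-\beta|\cdot|^2/2$ is concave, then $\nabla Y\succeq\beta^{-1/2}I$. If $U-\alpha|\cdot|^2/2$ is convex with $\alpha>0$, then $\nabla Y\preceq\alpha^{-1/2}I$ (Caffarelli, 2000).

### A.1 Displacement of the Brenier map

**Lemma A.1.** *Let $\nu=e^F\gamma$, where $F$ is Lipschitz with gradient almost everywhere in a compact convex set $D$. Then $Y(u)-u\in D$ for all $u$.*

*Proof.* Fix $r\in(0,1)$ and $\sigma^2=1-r^2$. The kernel $Q_r(u,\cdot)=\mathcal N(ru,\sigma^2I)$ is reversible for $\gamma$.

Let $\mathcal K$ be the set of Lipschitz functions $\psi$ with $\psi(0)=0$ and $\nabla\psi\in\sigma^{-2}D$ almost everywhere. It is convex, and compact for locally uniform convergence. For $\psi\in\mathcal K$, define

$$\phi=-\log Q_re^\psi,\qquad \tilde\psi=F-\log Q_re^\phi .$$

The gradient of $\log Q_re^\psi$ is $r$ times a weighted average of $\nabla\psi$. Hence $\nabla\phi\in-r\sigma^{-2}D$, and in the same way

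$$\nabla\tilde\psi\in D+r^2\sigma^{-2}D=\sigma^{-2}D.$$

The map $\psi\mapsto\tilde\psi-\tilde\psi(0)$ thus sends $\mathcal K$ into itself. It is continuous by dominated convergence, so it has a fixed point by the Schauder–Tychonoff theorem.

At this fixed point, consider the measure $e^{\phi(u)+\psi(y)}\gamma(du)Q_r(u,dy)$. Its first marginal is $\gamma$. Its second marginal is proportional to $\nu$, and therefore equals $\nu$. Under this coupling, Gaussian integration by parts gives

$$Y_r(u):=\mathbb E[y\mid u]=ru+\sigma^2\,\mathbb E[\nabla\psi(y)\mid u]\in ru+D.$$

The conditional laws form an exponential family with parameter $ru/\sigma^2$. So $Y_r$ is the gradient of a convex function, and $\nabla Y_r=r\sigma^{-2}\mathrm{Cov}(y\mid u)$. Consequently,

$$\mathbb E|y-Y_r(u)|^2=\frac{\sigma^2}{r}\,\mathbb E\,\mathrm{div}\,Y_r(u)=\frac{\sigma^2}{r}\,\mathbb E\langle u,Y_r(u)\rangle\longrightarrow0\quad\text{as }r\to1.$$

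The convex potentials of the $Y_r$ are locally equi-Lipschitz. Along a subsequence, $Y_r$ therefore converges almost everywhere to the gradient of a convex function. This limit pushes $\gamma$ to $\nu$ and has displacement in $D$. It equals $Y$ by uniqueness, and continuity gives the claim at every $u$. ∎

### A.2 Proof of Theorem 3.2

Put $t=1/M$ and $p=1/(1-t)$, so that $s=pt=p-1$.

**Regularizing the weight.** If $\log w$ is convex, set $F=\log w$. Otherwise set

$$F(y)=\sup_x\Big\{\log w(y+x)-\frac{|x|^2}{2s}\Big\}.$$

In both cases, $F+|\cdot|^2/(2s)$ is convex and $\Delta:=F-\log w$ takes values in $[0,sL^2/2]$.

Moreover, $\nabla F\in K$ almost everywhere. Indeed, this is equivalent to $F(y)-F(y')\le\max_{v\in K}\langle v,y-y'\rangle$ for all $y,y'$, and that inequality is preserved by translations and suprema.

Define

$$W=\|e^F\|_{L^p(\gamma)},\qquad \nu=W^{-p}e^{pF}\gamma .$$

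The Gaussian log-Sobolev inequality gives $\frac{d}{dq}\log\|w\|_{L^q(\gamma)}\le L^2/2$. Since $\|w\|_{L^1(\gamma)}=1$, we obtain $W\le e^{sL^2/2}\|w\|_{L^p(\gamma)}\le e^{sL^2}$.

**The flow.** Let $Y$ be the Brenier map from $\gamma$ to $\nu$. Write $A=\nabla Y$ and $v(u)=Y(u)-u$. Lemma A.1 gives $v\in pK$.

The Hessian of $-\log\nu$ is at most $(1+p/s)I=(1+M)I$ in the sense of distributions. Thus $A\succeq(1+M)^{-1/2}I$. In the convex case this Hessian is at most $I$, and $A\succeq I$.

The map $Z(u)=u+tv(u)$ is the gradient of a strongly convex $C^2$ function, hence a flow. Set $T=Y\circ Z^{-1}$. Then

$$\big(\nabla T(Z(u))\big)^{-1}=tI+(1-t)A(u)^{-1}.$$

The eigenvalues of this matrix are at least $t$. By concavity of the square root, they are at most

$$t+(1-t)\sqrt{1+M}\le\sqrt{t+(1-t)(1+M)}=\sqrt M .$$

In the convex case they are at most $1$. This proves the Jacobian bounds.

**The latent weight.** We have $\pi=We^{-\Delta}\gamma^t\nu^{1-t}$ and $\nu(Y)\det A=\gamma(u)$. Also,

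$$\gamma(Y)^t\gamma(u)^{1-t}=\gamma(Z)\,e^{-t(1-t)|v|^2/2}.$$

Substituting these identities into $\pi_T(Z)\det\nabla Z=\pi(Y)\det A$ yields

$$w_T(Z)\det\nabla Z=W\,e^{-\Delta(Y)-t(1-t)|v|^2/2}\,(\det A)^t.\tag{3}$$

Since $\det\nabla Z=\det((1-t)I+tA)\ge(\det A)^t$, we get $w_T\le W$.

For the lower bound, note that $t(1-t)|v|^2/2\le sL^2/2$. The right side of (3) is therefore at least $We^{-\eta_0}$, where

$$\eta_0=sL^2+\frac{d\log(1+M)}{2M},$$

and the second term is absent in the convex case. Let $g$ be the density of $\mathcal N(z,\sigma^2I)$. Changing variables by $Z$ gives

$$\int w_T\,g\ \ge\ We^{-\eta_0}\int g(u+tv(u))\,du=We^{-\eta_0}\,\mathbb E\exp\Big(-\frac{\langle\xi,tv\rangle}{\sigma}-\frac{|tv|^2}{2\sigma^2}\Big),$$

where $v$ is evaluated at $z+\sigma\xi$ in the last expression. Since $tv\in sK$, Jensen's inequality bounds the expectation below by $\exp(-sg_K/\sigma-s^2L^2/(2\sigma^2))$. This proves (2). ∎

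## Appendix B. Spectral gaps in the latent space

### B.1 Flow-MCMC, pCN and ESS

If a proposal kernel $Q$ is reversible for $\gamma$, its Metropolis chain has

$$\mathcal E(f)=\frac12\iint(f(z)-f(z'))^2\min\{w_T(z),w_T(z')\}\,\gamma(dz)Q(z,dz').$$

By (2),

$$w_T(z)w_T(z')\le W\min\{w_T(z),w_T(z')\}.\tag{4}$$

**Part 1 of Theorem 3.3.** For $Q(z,\cdot)=\gamma$, (4) gives $\mathcal E(f)\ge\mathrm{Var}_{\pi_T}(f)/W$.

**Part 2.** Let $r=\sqrt\rho$, $\sigma^2=1-\rho$ and $\eta=\eta(\sigma)$. The pCN proposal is $Q_r^2$, with $Q_r$ as in Lemma A.1.

Draw $z\sim\pi_T$ and then $x\sim Q_r(z,\cdot)$. The density of $x$ is $\bar w\gamma$, where $\bar w=Q_rw_T$ takes values in $[We^{-\eta},W]$ by (2). The law of $z$ given $x$ is

$$\frac{w_T(z)}{\bar w(x)}\,Q_r(x,dz)\le e^\eta\,Q_r(x,dz).$$

Its covariance is therefore at most $e^\eta\sigma^2I$.

For bounded $f$, put $G(x)=\mathbb E[f(z)\mid x]$. Then $\nabla G(x)=r\sigma^{-2}\mathrm{Cov}(f(z),z\mid x)$, so Cauchy–Schwarz gives

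$$|\nabla G(x)|^2\le\rho\,\sigma^{-2}e^\eta\,\mathrm{Var}(f\mid x).$$

The Gaussian Poincaré inequality and the bounds on $\bar w$ give

$$\mathrm{Var}(G(x))\le W\,\mathrm{Var}_\gamma(G)\le W\int|\nabla G|^2d\gamma\le e^\eta\,\mathbb E|\nabla G(x)|^2 .$$

By the law of total variance,

$$\mathrm{Var}_{\pi_T}(f)\le\Big(1+\frac{\rho e^{2\eta}}{\sigma^2}\Big)\mathbb E\,\mathrm{Var}(f\mid x)\le\frac{e^{2\eta}}{1-\rho}\,\mathbb E\,\mathrm{Var}(f\mid x).$$

Finally, (4) and the reversibility of $Q_r$ give

$$\mathbb E\,\mathrm{Var}(f\mid x)=\frac12\iiint(f(z)-f(z'))^2\,\frac{w_T(z)w_T(z')}{\bar w(x)}\,Q_r(x,dz)Q_r(x,dz')\gamma(dx)\le e^\eta\mathcal E(f).$$

**Part 3.** Given the angle $\theta$, the first trial of ESS is a pCN($\cos\theta$) move. Later trials only add to $\mathcal E(f)$. The event $\cos\theta\in(0,1/2]$ has probability $1/6$. On this event, part 2 gives a gap of at least $\frac12e^{-3\eta(1/\sqrt2)}$, because $\eta$ is nonincreasing. ∎

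### B.2 Random-walk Metropolis

Let $P$ be the RWM($h$) kernel and put $\delta=\sqrt h/4$. The hypothesis $\eta(\sqrt h)\le1/512$ implies $sL\le\delta/4\le1/16$ and $sL^2\le1/512$.

**Acceptance.** A move from $z$ to $z'$ is accepted with probability at least

$$\frac{w_T(z')}{W}\min\Big\{1,\frac{\gamma(z')}{\gamma(z)}\Big\}\ge\min\Big\{1,\frac{\gamma(z')}{\gamma(z)}\Big\}-\Big(1-\frac{w_T(z')}{W}\Big).$$

Take $z'=z+\sqrt h\,\xi$. Restricting to $\langle z,\xi\rangle\le0$ shows that the first term on the right has mean at least $\frac12e^{-hd/2}>0.3$. The subtracted term has mean at most $1/512$ by (2). So the acceptance rate is at least $1/4$ from every point.

**Overlap.** Suppose $|z-\tilde z|\le\delta$, and label the points so that $\pi_T(z)\ge\pi_T(\tilde z)$. Every proposed point is at least as likely to be accepted from $\tilde z$ as from $z$. The two proposal laws are within total variation $\delta/(2\sqrt h)=1/8$. Hence $P(z,\cdot)$ and $P(\tilde z,\cdot)$ share mass at least $1/4-1/8=1/8$.

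**Isoperimetry at scale $\delta$.** For every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$, the measure $\mu=\gamma$ satisfies

$$\mu(S_3)\ge c\,\mathrm{dist}(S_1,S_2)\,\mu(S_1)\mu(S_2)\tag{5}$$

(Cousins & Vempala, 2014). Up to the value of $c$, this property is preserved by $2$-Lipschitz images and by changes of density between $e^{-1}$ and $e$.

With the notation of Appendix A.2, $\pi_T$ is the image under $Z$ of the density

$$\mu(u)=W^p\,e^{-\Delta(Y(u))-sF(Y(u))}\,\gamma(u).$$

We have $|sF(Y(u))-sF(u)|\le2sL^2$ and $0\le\Delta\le sL^2/2$. So $\mu$ is within a factor $e$ of the probability density proportional to $e^{-sF}\gamma$.

By Theorem 1.4 of Brigati & Pedrotti (2024), a probability density $e^{-H}\gamma$ with $H$ $\ell$-Lipschitz is an $e^{\ell^2/2+2\ell}$-Lipschitz image of $\gamma$. Here $\ell=sL\le1/16$, so $\mu$ satisfies (5). Since $|Z(u)-u|\le\delta/4$, we conclude that

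$$\mathrm{dist}(S_1,S_2)\ge\delta\quad\Longrightarrow\quad\pi_T(S_3)\ge c\,\delta\,\pi_T(S_1)\pi_T(S_2).\tag{6}$$

**Conductance.** Take $S$ with $\pi_T(S)\le1/2$, and let $J=\int_SP(z,S^c)\,\pi_T(dz)$. Define

$$S_1=\{z\in S:P(z,S^c)<1/16\},\qquad S_2=\{z\notin S:P(z,S)<1/16\},$$

and let $S_3$ be the rest of the space. The overlap bound gives $\mathrm{dist}(S_1,S_2)\ge\delta$.

If $\pi_T(S_1)\le\pi_T(S)/2$ or $\pi_T(S_2)\le\pi_T(S^c)/2$, reversibility gives $J\ge\pi_T(S)/32$. Otherwise, reversibility and (6) give $J\ge\pi_T(S_3)/32\ge c\,\delta\,\pi_T(S)$.

The conductance is thus at least $c\sqrt h$. The gap is at least one eighth of its square (Lawler & Sokal, 1988), which proves part 4. ∎

### B.3 Proof of Corollary 3.4

Let $H(x)=|x|^2/2$ for $|x|\le r$, and $H(x)=r|x|-r^2/2$ otherwise. The function $U=V+(\alpha+\beta)H$ satisfies $\alpha I\preceq\nabla^2U\preceq3\beta I$ in the sense of distributions. The Brenier map $T_0$ from $\gamma$ to the density proportional to $e^{-U}$ therefore satisfies

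$$(3\beta)^{-1/2}I\preceq\nabla T_0\preceq\alpha^{-1/2}I.$$

Up to a constant, $\log w_{T_0}=(\alpha+\beta)H\circ T_0$, which is $L$-Lipschitz. Apply Theorem 3.2 to the target $\pi_{T_0}$ to obtain a flow $T$.

The composition $T_0\circ T$ has the stated condition number. Since $g_K\le L\sqrt d$, the choice of $M$ gives $\eta(d^{-1/2})\le1/512$ and $\eta(1/\sqrt2)\le1$. Theorem 3.3 gives the gaps. ∎

## Appendix C. Barriers that no well-conditioned flow removes

We prove Theorem 3.5. Let $f(z)$ be $2T(z)_1/a$ clipped to $[-1,1]$, and put $S_\pm=\{f=\pm1\}$. Then $\mathrm{dist}(S_+,S_-)\ge a/M$. The remaining region has mass

$$b=\pi(|x_1|<a/2)\le\tfrac12e^{-a^2/8}.$$

By symmetry of $\pi$, the function $f$ has mean zero under $\pi_T$. Its variance is at least $1-b\ge1/2$.

**Continuous dynamics.** We have $\int|\nabla f|^2d\pi_T\le4M^2b/a^2$, which gives the Langevin bound. Along a stationary Hamiltonian trajectory, the position and velocity have law $\pi_T\otimes\gamma$ at each time. Cauchy–Schwarz in time gives $\mathbb E(f(z_\tau)-f(z_0))^2\le\tau^2\int|\nabla f|^2d\pi_T$. This proves part 1.

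**Discrete dynamics.** For a reversible chain, let $J$ be the stationary probability of a transition from $S_+$ to $S_-$. The value of $f$ changes with probability at most $2b+2J$, and by at most $2$. Hence

$$\mathrm{Gap}\le4e^{-a^2/8}+8J.\tag{7}$$

We use the Davies–Gaffney inequality (Davies, 1992). Let $P_\tau$ be the semigroup of the Dirichlet form $\int|\nabla f|^2dm$, where $m$ is Lebesgue or Gaussian measure. If $g_1,g_2$ have supports at distance $D$, then

$$\langle g_1,P_\tau g_2\rangle_{L^2(m)}\le e^{-D^2/(4\tau)}\|g_1\|_{L^2(m)}\|g_2\|_{L^2(m)}.$$

For pCN($e^{-\tau}$), the proposal is $P_\tau$ with $m=\gamma$. Bound the minimum of two weights by their geometric mean, and apply the inequality to $\sqrt{w_T}\,\mathbf 1_{S_\pm}$. This gives $J\le e^{-a^2/(4\tau M^2)}$ and proves part 2.

For RWM($h$), the proposal is $P_{h/2}$ with $m$ Lebesgue. The same argument applied to $\sqrt{\pi_T}\,\mathbf 1_{S_\pm}$ gives

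$$J\le e^{-a^2/(2hM^2)}.\tag{8}$$

**Large random-walk steps are rejected.** Let $B$ be the ball of radius $3\Lambda\sqrt d$ around $z_0=T^{-1}(0)$. Since $a\le\sqrt d$,

$$\pi_T(B^c)\le\mathbb P(|\xi|>2\sqrt d)\le e^{-d/2}.$$

Set $\lambda=1/(18\Lambda^2)$ and $g(z)=e^{-\lambda|z-z_0|^2/2}$. On $B$ we have $\lambda|z-z_0|^2\le d/2$. Using $\log(1+x)\ge x/(1+x)$, we get on $B$

$$\frac{P_{h/2}\,g}{g}=(1+\lambda h)^{-d/2}\exp\Big(\frac{\lambda^2h|z-z_0|^2}{2(1+\lambda h)}\Big)\le\exp\Big(-\frac d4\,\frac{\lambda h}{1+\lambda h}\Big).$$

By the Schur test, the right side bounds the norm of $\mathbf 1_BP_{h/2}\mathbf 1_B$ on $L^2$. We apply this to $\sqrt{\pi_T}$ and count separately the transitions that start or end outside $B$:

$$J\le2e^{-d/2}+\exp\Big(-\min\Big\{\frac d8,\frac{hd}{144\Lambda^2}\Big\}\Big).\tag{9}$$

The product of $a^2/(2hM^2)$ and $hd/(144\Lambda^2)$ is $a^2d/(288M^2\Lambda^2)$. One of the two is therefore at least $a\sqrt d/(17M\Lambda)$. By (8), (9) and $d\ge a^2$,

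$$J\le3e^{-a^2/8}+e^{-a\sqrt d/(17M\Lambda)}.$$

Together with (7), this proves part 3. ∎

## Appendix D. The cost of correcting an accurate flow

### D.1 Upper bound for flow-MCMC

Let $R$ be as in Definition 4.1, and put $v=R-\mathrm{Id}$ and $B=\nabla v$. If $u\sim\gamma$, then $R(u)\sim\pi_T$ and

$$\log w_T(R(u))=\big[\langle u,v\rangle-\operatorname{tr}B\big]+\tfrac12|v|^2+\big[\operatorname{tr}B-\log\det(I+B)\big].$$

We have $\mathbb E|v|^2\le4\varepsilon^2d$. By Gaussian integration by parts, the first bracket has second moment $\mathbb E|v|^2+\mathbb E\operatorname{tr}(B^2)\le5\varepsilon^2d$. The second bracket is at most $d\sum_{k\ge2}\varepsilon^k/k\le\varepsilon^2d$ in absolute value. Thus

$$\mathbb E_{\pi_T}|\log w_T|\le2+4\varepsilon^2d.$$

Put $W_*=\exp(32+64\varepsilon^2d)$. By Markov's inequality, the set $\{w_T>W_*\}$ has mass at most $1/16$ under both $\pi_T$ and $\gamma$.

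Run one chain from $\gamma$ and one from $\pi_T$, with the same proposals and the same uniform variables. While the chain with the larger initial weight rejects, it keeps the larger weight. When it first accepts, the other chain accepts too, and they merge.

If both initial weights are at most $W_*$, merging has probability at least

$$\int_{\{w_T\le W_*\}}\frac{w_T}{W_*}\,d\gamma\ge\frac{15}{16W_*}$$

at each step. After $\lceil3W_*\rceil$ steps, the total variation distance is at most $1/8+e^{-45/16}<1/4$. ∎

### D.2 Lower bound for all algorithms

We hide half of the mass in a product of small oscillations with random phases. Geometrically increasing frequencies keep the triangular transport close to the identity.

**Step 1: the latent targets.** Let $\varphi$ and $\Phi$ be the one-dimensional Gaussian density and distribution function. Put $\delta=\varepsilon/C_0\le1/8$, where $C_0$ is a large universal constant. For an integer $1\le n\le d-1$ chosen in Step 3, set

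$$N_k=2(1+\delta)^k,\qquad \ell=e^{-\delta^2n/54}.$$

The family is indexed by phases $\theta_1,\dots,\theta_{n+1}$, which we draw independently and uniformly on the circle. For $k\le n$, define

$$f_k(x)=\cos(N_kx+\theta_k)-e^{-N_k^2/2}\cos\theta_k,\qquad \Pi_k(z)=\prod_{j\le k}\big(1+\delta f_j(z_j)\big),\qquad\Pi_0=1.$$

One more coordinate will make the weight exactly constant at most points where $\Pi_n$ is small. Fix a smooth bump $\zeta_0:\mathbb R\to[0,1]$, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Let $\zeta$ be the periodization of $\zeta_0(\cdot/\ell)$, with the same period as the cosine. Set

$$m=\int\zeta(N_{n+1}x+\theta_{n+1})\varphi(x)\,dx,\qquad f_{n+1}(x)=\zeta(N_{n+1}x+\theta_{n+1})-m.$$

The interval $[0,4]$ contains at least $N_{n+1}/4$ full periods of $f_{n+1}$, so $m\ge c_1\ell$ with $c_1=\varphi(4)/2$. Every $f_k$ has Gaussian mean zero and satisfies $|f_k|\le2$.

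Put $\tau=c_1\delta\ell/2$. Fix a smooth, compactly supported $\chi:[0,\infty)\to[0,2]$ with $\chi(x)=x$ on $[0,1]$. Define

$$\omega(z)=\frac12\Big[1+\Pi_n+\frac{\tau}{m}\,\chi(\Pi_n/\tau)\,f_{n+1}(z_{n+1})\Big].\tag{10}$$

Telescoping gives $\omega=\prod_{k=1}^{n+1}(1+b_kf_k(z_k))$, where

$$b_k=\frac{\delta\,\Pi_{k-1}}{1+\Pi_{k-1}}\quad(k\le n),\qquad b_{n+1}=\frac{\tau\,\chi(\Pi_n/\tau)}{m(1+\Pi_n)}.$$

Each $b_k$ lies in $[0,\delta]$ and depends only on $z_1,\dots,z_{k-1}$. Thus $\omega\gamma$ is a smooth positive probability density. Its $k$-th conditional density is $(1+b_kf_k)\varphi$ for $k\le n+1$, and $\varphi$ afterwards.

Moreover, $b_k=\delta\,G_k(\log\Pi_{k-1})$, where $G_k$ and its first two derivatives are bounded by a universal constant. Since $|\partial_j\log\Pi_{k-1}|\le2\delta N_j$,

$$|\partial_jb_k|\le C\delta^2N_j\qquad(j<k).\tag{11}$$

**Step 2: the exact transport is close to the identity.** Let $H_k(x)=\int_{-\infty}^xf_k\varphi$. We claim that

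$$|H_k(x)|\le C\varphi(x)/N_k.\tag{12}$$

Let $\tilde f_k$ be $f_k$ minus its average over a period. It has a primitive bounded by $C/N_k$. By integration by parts, the integral of $\tilde f_k\varphi$ is at most $C\varphi(x)/N_k$ in absolute value over $(-\infty,x]$ when $x\le0$, and over $[x,\infty)$ when $x\ge0$.

Taking $x=0$ shows that the constant $\tilde f_k-f_k=\int\tilde f_k\varphi$ is at most $C/N_k$ in absolute value. Then (12) follows from $\int f_k\varphi=0$ and $\Phi(-|x|)\le C\varphi(x)$.

The triangular map $S$ that sends $\omega\gamma$ to $\gamma$ has coordinates

$$S_k(z)=\Phi^{-1}\big(\Phi(z_k)+b_kH_k(z_k)\big)\quad(k\le n+1),$$

and $S_k(z)=z_k$ otherwise. Since $|b_kf_k|\le2\delta$, both $\Phi(S_k)/\Phi(z_k)$ and $(1-\Phi(S_k))/(1-\Phi(z_k))$ lie in $[1-2\delta,1+2\delta]$.

The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. So $\mathcal I(x)/x$ is nonincreasing and $\mathcal I(x)/(1-x)$ is nondecreasing. It follows that $\varphi(S_k)/\varphi(z_k)\in[1-2\delta,1+2\delta]$. With (11) and (12), this gives

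$$|\partial_kS_k-1|=\Big|\frac{(1+b_kf_k)\varphi(z_k)}{\varphi(S_k)}-1\Big|\le C\delta,$$

$$|\partial_jS_k|=\frac{|\partial_jb_k|\,|H_k(z_k)|}{\varphi(S_k)}\le C\delta^2(1+\delta)^{j-k}\qquad(j<k).$$

Every row and column of $\nabla S-I$ therefore has absolute sum at most $C\delta$, so $\|\nabla S-I\|\le C\delta$. Also $|S(0)|\le C\delta\sqrt d$. For $C_0$ large enough, $R=S^{-1}$ satisfies $\|\nabla R-I\|\le\varepsilon$ and $|R(0)|\le\varepsilon\sqrt d$.

**Step 3: the flow and the targets.** Use the variables $y_k=N_kz_k$ for $k\le n$ and $y_{n+1}=N_{n+1}z_{n+1}/\ell$. In these variables, $\log\Pi_n$ has a gradient of norm at most $2\delta\sqrt n$ and a diagonal Hessian bounded by $C\delta$. Furthermore,

$$\log\omega=\log\frac{1+\Pi_n}{2}+\log(1+b_{n+1}f_{n+1})$$

is a function of $(\log\Pi_n,y_{n+1})$ with universally bounded first and second derivatives. Its Hessian in $y$ thus has norm at most $\lambda^2:=C(1+\delta^2n)$, where we take $C\ge1$.

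Let $T$ be diagonal, with entries $\lambda N_k$ for $k\le n$, then $\lambda N_{n+1}/\ell$, and then $1$. It does not depend on $\theta$. Let $\pi$ be the image of $\omega\gamma$ under $T$. Then $w_T=\omega$, the flow $T$ is $\varepsilon$-accurate, and $\|\nabla^2\log\pi\|\le2$.

We also have $\|T\|^2\le C_1e^{5\delta n}$ for a universal $C_1$. Choose

$$n=\min\Big\{d-1,\ \Big\lfloor\frac{\log(\kappa/C_1)}{5\delta}\Big\rfloor\Big\}.$$

For $\kappa$ above a universal constant, this gives $n\ge1$, $\|T\|^2\le\kappa$ and

$$\delta^2n\ge c\min\{\varepsilon^2d,\ \varepsilon\log\kappa\}.\tag{13}$$

For smaller $\kappa$, the claimed bound is at most $1$ once $c$ is small, and we take $T=I$ and $\pi=\gamma$.

**Step 4: the hidden mass cannot be found.** Consider the closed set

$$E_\theta=\{\Pi_n\ge\tau\}\cup\{N_{n+1}z_{n+1}+\theta_{n+1}\in\operatorname{supp}\zeta\}.$$

By (10), $\omega=1/2$ outside $E_\theta$. Hence $\pi_T(E_\theta)\ge1/2$, and the answers to queries outside $T(E_\theta)$ do not depend on $\theta$.

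Fix $z$. As functions of the random phases, the variables $f_k(z_k)$ for $k\le n$ are independent and centred. Their variances are at least $(1-e^{-2})^2/2\ge1/3$. Since $\sqrt{1+x}\le1+x/2-x^2/12$ for $|x|\le1/4$,

$$\mathbb E_\theta\sqrt{\Pi_n(z)}\le e^{-\delta^2n/36}=\ell^{3/2}.$$

Therefore

$$\mathbb P_\theta(z\in E_\theta)\le\frac{\ell^{3/2}}{\sqrt\tau}+\ell\le\frac{C\ell}{\sqrt\delta}.\tag{14}$$

Now run the algorithm with the answers corresponding to $\omega\equiv1/2$. Its queries and its output form at most $Q+1$ points that are independent of $\theta$. If none lies in $T(E_\theta)$, the run on the true target with the same random seed is identical.

By (14), the true output therefore lies in $T(E_\theta)$ with probability at most $C(Q+1)\ell/\sqrt\delta$, on average over $\theta$. Sampling within total variation $1/4$ requires this probability to be at least $1/4$. Hence

$$Q+1\ge c\sqrt\delta\,e^{\delta^2n/54},$$

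and (13) completes the proof. ∎
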